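# The Fermat-Weber Problem and Sums of Distances: Short Proofs from the Centroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bose, Maheshwari and Morin proved that, for fixed $d$ and $\epsilon$, the Fermat-Weber problem for $n$ points in $\mathbb{R}^d$ can be solved to within a factor of $1+\epsilon$ in $O(n\log n)$ deterministic time or $O(n)$ randomized time. We give a short, self-contained proof of a stronger statement: on a real RAM with square roots, $O(dn/\epsilon^2)$ deterministic time suffices for every $d$ and every $0<\epsilon\le 1$. The proof consists of one inequality about the centroid and one estimate for a subgradient step. For constant $d$, the same inequality gives a static table of size $O(1/\epsilon^d)$ from which the sum of distances to any query point can be computed with relative error at most $\epsilon$.

## 1 Introduction

Consider $n\ge1$ points $S=\{p_1,\ldots,p_n\}$ in $\mathbb{R}^d$, and write $|x|$ for the Euclidean length of $x$. The *weight* of a point $q$ is

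$$\mathrm{w}(q)=\sum_{i=1}^n |q-p_i| . \tag{1}$$

The *Fermat-Weber problem* is to find a point $p^*$ of least weight. Since $p^*$ cannot in general be expressed by radicals [2], one looks instead for an *$\epsilon$-approximation*, meaning a point $p'$ with $\mathrm{w}(p')\le(1+\epsilon)\mathrm{w}(p^*)$.

Bose, Maheshwari and Morin [3, Theorem 9] showed that, for constant $d$, such a point can be found deterministically in $O(kn\log n)$ time and $O(kn)$ space, where $k$ is a function of $\epsilon$. They also showed that it can be found with high probability in $O(n)$ expected time and space. Their proof builds a data structure that approximates (1) and then runs a prune-and-search on a hyperplane arrangement, recursing on the dimension. The linear bound uses, in addition, a randomized comparison procedure of Indyk [8].

Later proofs typically have two stages. They first find a constant-factor solution, which fixes the scale of the instance, and then refine it. The refinement may use a coreset [6,7], an interior point method [4], or a convergence theorem for subgradient descent ([4, Appendix C]; see [5] for a recent instance). The shortest argument of this kind that we know, which we take to be folklore, has four steps. It shows that $p^*$ lies in a ball around the centroid, proves that the centroid is within a factor of 2 of optimal, covers the ball by a grid of $O(\sqrt d/\epsilon)^d$ points, and bounds the cost of moving $p^*$ to the grid.

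In this paper we keep only the first of these steps and replace the other three by one estimate. Our algorithm starts at the centroid and repeatedly takes a step proportional to the current weight. Until it meets an $\epsilon$-approximation, every step reduces its squared distance to $p^*$ by an $\Omega(\epsilon^2)$ fraction of the initial value. No constant-factor solution, grid, data structure, sampling or convergence theorem is needed. The algorithm is deterministic and takes $O(dn/\epsilon^2)$ time, so it proves both parts of the theorem of [3] at once.

The ingredients are not new. The centroid inequality is standard, and Cohen et al. [4] also start from the centroid. Following the squared distance to an optimum is the classical analysis of Shor and Polyak [12,13]. The closest work is on optimization in *relative scale*, due to Nesterov [10] and to Nesterov and Rodomanov [11]. Our iteration is a constant-step subgradient method for $\mathrm{w}^2$, and once Lemma 1 below is supplied, the general analysis in [11, Section 2.1] gives the same $O(1/\epsilon^2)$ bound on the number of steps. What we contribute is the observation that the centroid satisfies their growth condition with the constant 1, and the resulting direct proof. We make no claim to the best running time.

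We also give a short proof of the static query result [3, Theorem 8] for constant $d$, with one table in place of the quadtree. The table is a weighted coreset. Coresets of the same size were found by Har-Peled and Kushal [6], and smaller ones are known [1], so here too the contribution is the proof. We do not treat the range trees of [3] or their dynamic version.

Section 2 proves the centroid inequality, and Section 3 completes the proof of the main theorem. Section 4 describes the table, Section 5 gives applications, and Section 6 concludes.

## 2 The Centroid

This section fixes notation and proves the one fact that both constructions share. Running times refer to a real RAM with square roots, and $0<\epsilon\le1$ throughout. Let

$$c=\frac1n\sum_{i=1}^n p_i \qquad\text{and}\qquad f(q)=\frac{\mathrm{w}(q)}{n}$$

be the centroid of $S$ and the average distance from $q$ to $S$.

**Lemma 1** *Every $q\in\mathbb{R}^d$ satisfies $|q-c|\le f(q)$.*

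*Proof.* Apply the triangle inequality to $q-c=\frac1n\sum_i(q-p_i)$. □

In particular, the continuous function $f$ tends to infinity with $|q|$, so a minimizer $p^*$ exists.

## 3 A Descent Based Algorithm

We now prove the main theorem. For a point $q$, let $u_i$ be the unit vector from $q$ towards $p_i$, with $u_i=0$ if $q=p_i$. Let $g(q)=\frac1n\sum_i u_i$, so that $|g(q)|\le1$. For any point $p$,

$$u_i\cdot(p-q)=|p_i-q|+u_i\cdot(p-p_i)\ge|p_i-q|-|p_i-p| ,$$

and averaging over $i$ gives

$$g(q)\cdot(p-q)\ge f(q)-f(p). \tag{2}$$

The algorithm follows $g$. Its only parameter is an integer $m\ge2$.

Descend$(S,m)$
1: $q_0\leftarrow c$
2: **for** $t=0,\ldots,m^2-1$ **do**
3: &emsp; $q_{t+1}\leftarrow q_t+\dfrac{f(q_t)}{m}\,g(q_t)$
4: **end for**
5: **return** a point of least weight among $q_0,\ldots,q_{m^2-1}$

**Lemma 2** *For every $p\in\mathbb{R}^d$ there is a $t<m^2$ with $(1-1/m)f(q_t)\le f(p)$.*

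*Proof.* Suppose not. Then for each $t<m^2$ the number $s=f(q_t)/m$ satisfies $f(q_t)-f(p)>s$. In particular $f(q_t)>f(p)$, so $s>f(p)/m$. By (2),

$$\begin{aligned}
|p-q_{t+1}|^2&=|p-q_t|^2-2s\,g(q_t)\cdot(p-q_t)+s^2|g(q_t)|^2\\
&\le|p-q_t|^2-s^2\\
&<|p-q_t|^2-f(p)^2/m^2 .
\end{aligned}$$

Adding these $m^2$ inequalities and using Lemma 1, we get $|p-q_{m^2}|^2<|p-c|^2-f(p)^2\le0$, which is impossible. □

Take $p=p^*$ and $m=\lceil1/\epsilon\rceil+1$, so that $(1-1/m)^{-1}\le1+\epsilon$. Each of the $m^2$ rounds takes $O(dn)$ time, and only the current point and the best point so far have to be kept. This proves the following.

**Theorem 3** *Let $S$ consist of $n$ points in $\mathbb{R}^d$ and let $0<\epsilon\le1$. A point $p'$ with*

$$\mathrm{w}(p^*)\le\mathrm{w}(p')\le(1+\epsilon)\,\mathrm{w}(p^*)$$

*can be found deterministically in $O(dn/\epsilon^2)$ time, using $O(d)$ space in addition to the input.*

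For constant $d$ and $k=1/\epsilon^2$, this is $O(kn)$ time and $O(n)$ space. For fixed $\epsilon$ it is $O(n)$ time in the worst case, with no probability of failure. Both assertions of [3, Theorem 9] follow.

## 4 A Table Based Data Structure

We turn to the problem of approximating $\mathrm{w}(q)$ for a query point $q$. In this section $d$ is constant.

If $f(c)=0$, then all points of $S$ coincide and $\mathrm{w}(q)=n|q-c|$. Otherwise, translate and scale so that $c=0$ and $f(0)=1$. Lemma 1 and the triangle inequality give

$$|q|\le f(q)\qquad\text{and}\qquad 1=f(0)\le f(q)+|q|\le2f(q). \tag{3}$$

The idea is to round each input point in homogeneous coordinates. Fix an integer $m\ge1$ and put

$$a_i=\frac{\max\{1,\|p_i\|_\infty\}}{m},\qquad x_i=\left\lceil \frac{p_i}{a_i}\right\rceil,\qquad y_i=\left\lceil \frac1{a_i}\right\rceil ,$$

where the ceiling of a vector is taken in each coordinate. (The numerator of $a_i$ plays the role of a sensitivity bound in the sense of Langberg and Schulman [9].) We call $(x_i,y_i)$ the *label* of $p_i$.

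The vector $(p_i,1)/a_i$ lies on the boundary of the cube $[-m,m]^{d+1}$. Rounding leaves a coordinate equal to $\pm m$ unchanged, so the label is an integer point on this boundary. Hence there are at most $2(d+1)(2m+1)^d$ possible labels. Our table stores, for each label $(x,y)$, the sum $A(x,y)$ of the $a_i$ over the points with that label. A query returns

$$\mathrm{w}_\epsilon(q)=\sum_{(x,y)}A(x,y)\,|yq-x|=\sum_{i=1}^n|a_iy_iq-a_ix_i| . \tag{4}$$

**Lemma 4** *Every $q\in\mathbb{R}^d$ satisfies $|\mathrm{w}_\epsilon(q)-\mathrm{w}(q)|\le(2+4\sqrt d)\,\mathrm{w}(q)/m$.*

*Proof.* We have $|a_iy_i-1|\le a_i$ and $|a_ix_i-p_i|\le a_i\sqrt d$. So the $i$th term of the last sum in (4) differs from $|q-p_i|$ by at most $a_i(|q|+\sqrt d)$. By (3), this is at most $a_i(1+2\sqrt d)f(q)$. Finally, $\sum_i a_i\le\frac1m\sum_i(1+|p_i|)=2n/m$. □

Choose $m=\lceil(2+4\sqrt d)/\epsilon\rceil$, and keep the table as one $d$-dimensional array for each facet of the cube. A label that lies on several facets is assigned to the first. Every ceiling lies in $[-m,m]$, so binary search finds it in $O(\log m)$ time. We obtain the following theorem.

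**Theorem 5** *Let $d$ be constant, let $S$ be a fixed set of $n$ points in $\mathbb{R}^d$, and let $0<\epsilon\le1$. In deterministic $O(n\log(2/\epsilon)+1/\epsilon^d)$ time one can build a table of size $O(1/\epsilon^d)$ that, for any $q$, returns in $O(1/\epsilon^d)$ time a value satisfying*

$$(1-\epsilon)\,\mathrm{w}(q)\le\mathrm{w}_\epsilon(q)\le(1+\epsilon)\,\mathrm{w}(q).$$

*If ceilings take unit time, the construction takes $O(n+1/\epsilon^d)$ time.*

The corresponding bounds in [3, Theorem 8] are $O(n\log n/\epsilon^d)$ preprocessing time, $O(n/\epsilon^d)$ space and $O(\log n/\epsilon^d)$ query time.

## 5 Applications

We record some consequences of the two constructions. Whenever the table is used, $d$ is constant and $P(n)$ denotes the construction time in Theorem 5.

### 5.1 Medoids

The medoid clustering criterion considered in [3] is $\frac1n\min_i\mathrm{w}(p_i)$. Querying the table at every point of $S$ gives this value with relative error at most $\epsilon$ in $O(P(n)+n/\epsilon^d)$ time.

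### 5.2 The Weighted Weber Problem

Lemmas 1 and 2 use the factors $1/n$ only as coefficients of a convex combination. If the points have positive multiplicities, we may therefore take $c$, $f$ and $g$ to be weighted averages, and Theorem 3 holds with the same proof.

This lets us separate $n$ from $\epsilon$ in the unweighted problem. Since every $y_i\ge1$, the function (4) is a weighted sum of distances to $O(1/\epsilon^d)$ points $x/y$, with multiplicities $yA(x,y)$. Build the table and run Descend on these points, both with accuracy $\delta=\epsilon/5$. The output $p'$ satisfies

$$\mathrm{w}(p')\le\frac{(1+\delta)^2}{1-\delta}\,\mathrm{w}(p^*)\le(1+\epsilon)\,\mathrm{w}(p^*),$$

and the total time is $O(P(n)+1/\epsilon^{d+2})$. With unit-time ceilings this is $O(n+1/\epsilon^{d+2})$.

### 5.3 The Weber Problem with a Convex Constraint

Suppose the facility must lie in a nonempty closed convex set $K$, and let $\pi(x)$ be the point of $K$ nearest to $x$. For $p\in K$, convexity gives $(x-\pi(x))\cdot(p-\pi(x))\le0$, and hence $|p-\pi(x)|\le|p-x|$.

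Apply $\pi$ to the right-hand sides of lines 1 and 3 of Descend. This increases no distance to $p$, so Lemma 2 remains true for all $p\in K$. A point of $K$ whose weight is within a factor of $1+\epsilon$ of the minimum over $K$ is thus found in $O(dn/\epsilon^2)$ time plus $O(1/\epsilon^2)$ evaluations of $\pi$.

## 6 Conclusions

The approximation theorem of Bose, Maheshwari and Morin follows, in deterministic linear time, from two facts. The centroid is within distance $f(p^*)$ of the optimum, and a step taken from a poor point reduces the squared distance to the optimum by more than $f(p^*)^2/m^2$. The first fact also gives a static structure for sums of distances that needs no tree.

Our table depends on the centroid and on the scale $f(c)$, and a single deletion can change both greatly. It would be interesting to find an equally short argument that supports insertions and deletions, as the range trees of [3] do.
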